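# Second-Order Optimality Conditions for the Identification of an Elliptic Coefficient with $H^s$-Regularization of Small Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the identification of a scalar coefficient in an elliptic Dirichlet problem with bounded data, pointwise bounds and a Tikhonov term in $H^s$. Aßmann and Rösch obtained a second-order sufficient condition for $s\ge N/\bar q$, a bound that tends to $N/2$ for large contrast. We show that positivity of the second derivative on the critical cone of a stationary parameter gives quadratic growth in an $L^1$-neighbourhood. On Lipschitz domains this holds under their bound and also for $s>1-\gamma_0$, where $\gamma_0>0$ is the De Giorgi–Nash exponent. On $C^1$-domains it holds for every $s>0$ if the parameter is continuous. Our main result includes a converse. For the Slobodeckij norm with $N/2-1<s<1$ on a $C^3$-domain, quadratic growth in an $L^1$- or $H^s$-neighbourhood is equivalent to stationarity, continuity and positivity on the critical cone. In the plane this covers all $s\in(0,1)$.

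**Keywords.** Parameter identification, Tikhonov regularization, fractional Sobolev spaces, second-order optimality conditions, quadratic growth, inner variations

**Mathematics Subject Classification (2020).** 35R30, 49K20, 49N45, 49N60

## 1. Introduction

This paper is concerned with the problem

$$
\left.\begin{aligned}
\text{minimize}\quad & J(y,a):=\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|a\|^2_{H^s(\Omega)}\\
\text{subject to}\quad & -\nabla\cdot(a\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\\
& a_{\min}\le a\le a_{\max}\ \text{ a.e. in }\Omega,\qquad a\in H^s(\Omega).
\end{aligned}\right\}\tag{1}
$$

Here $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$, and $g,y_d\in L^\infty(\Omega)$. The numbers $\alpha>0$, $s>0$ and $0<a_{\min}<a_{\max}$ are fixed. We write $f(a)$ for the objective after elimination of the state.

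We ask when a stationary parameter $\bar a$ has the quadratic growth property

$$f(a)\ge f(\bar a)+\sigma\|a-\bar a\|^2_{H^s(\Omega)}\tag{2}$$

for some $\sigma>0$ and all admissible $a$ near $\bar a$. Aßmann and Rösch [3, Theorem 3.4, Corollary 3.11] proved (2) in an $L^\infty$-neighbourhood, provided that $f''(\bar a)$ is coercive on all feasible directions and $s\ge N/\bar q$. The number $\bar q$ is the exponent in Gröger's $W^{1,q}$-estimate [12]. Their bound tends to $N/2$ as the contrast $a_{\max}/a_{\min}$ grows [3, Remark 3.12]. It then excludes the small orders $s$ that motivate the problem.

We first strengthen this theorem (Theorem 3.3 and Corollary 3.4). Positivity of $f''(\bar a)$ on the critical cone is enough, and (2) then holds in an $L^1$-neighbourhood. Apart from the range $s\ge N/\bar q$, this is true in two further situations:

- $s>1-\gamma_0$, where $\gamma_0>0$ is the De Giorgi–Nash exponent. Thus some $s<1$ is allowed in every dimension and for every contrast.
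- $s>0$ is arbitrary, $\Gamma$ is of class $C^1$ and $\bar a$ is continuous on $\overline\Omega$.

Continuity may look like a severe assumption when $s$ is small. Our main result, Theorem 3.6, shows that quadratic growth forces it. Let $\Gamma$ be of class $C^3$ and use the Slobodeckij norm. Let either $N=2$ and $0<s<1$, or $N=3$ and $\frac12<s<1$. Then (2) holds in an $L^1$- or $H^s$-neighbourhood *if and only if* $\bar a$ is stationary and continuous on $\overline\Omega$, and $f''(\bar a)$ is positive on the critical cone. In the plane, the size condition is therefore replaced by a necessary and sufficient criterion.

We briefly comment on related work. In [4], Aßmann and Rösch study regularity of solutions and multipliers for $H^s$-regularization. Hölder continuity of minimizers of a sparse problem in fractional Sobolev spaces is shown in [13]. Alalabi, Bociu and Manns [2] prove first- and second-order differentiability of the reduced objective with respect to $L^q$-norms, $q<\infty$, again on the basis of [12]. Necessary conditions for control in the main part without Sobolev regularization are found in [15, 19].

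Several of our tools are classical. The contradiction argument for sufficiency follows [5, 6], and the approximation of critical directions is Mignot's polyhedricity argument [16]. Freezing a coefficient in all variables but one comes from [8, 9]. Savaré [17] derived regularity from the growth of convex functionals under local translations. We carry this idea over to the nonconvex problem (1).

Section 2 contains notation and regularity results for the states. The optimality conditions are the subject of Section 3.

## 2. Existence and regularity of solutions

The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$ or $L^2(\Omega)^N$, and $c$ is a generic constant. The Sobolev–Slobodeckij space $H^s(\Omega)$ carries its standard inner product $(\cdot,\cdot)_s$ and norm $\|\cdot\|_s$. For $0<s<1$ this means

$$\|a\|_s^2=\|a\|^2+\mathcal E(a,a),\qquad \mathcal E(a,b)=\int_\Omega\int_\Omega\frac{(a(x)-a(\eta))(b(x)-b(\eta))}{|x-\eta|^{N+2s}}\,dx\,d\eta .$$

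Let $A_{ad}$ be the set of admissible parameters in (1), and let $S(a)\in H_0^1(\Omega)$ be the state belonging to $a$. Problem (1) is solvable for every $s>0$ by [3, Theorem 2.3]. For $\bar a\in A_{ad}$ we put $\bar y=S(\bar a)$ and define the adjoint state $\bar p\in H^1_0(\Omega)$ by

$$-\nabla\cdot(\bar a\nabla\bar p)=\bar y-y_d .$$

There are $\gamma_0\in(0,1)$ and $\bar q\ge2$, depending only on $\Omega$ and the bounds, such that solutions of $-\nabla\cdot(\bar a\nabla u)=G\in L^\infty(\Omega)$, $u\in H_0^1(\Omega)$, belong to $C^{0,\gamma_0}(\overline\Omega)\cap W^{1,\bar q}(\Omega)$. See [11, Theorems 8.16 and 8.29] and [12]. This applies first to $\bar y$ and then to $\bar p$.

**Definition 2.1.** A parameter $\bar a\in A_{ad}$ is *regular* if $h\mapsto h\nabla\bar y$ and $h\mapsto h\nabla\bar p$ are compact operators from $H^s(\Omega)$ to $L^2(\Omega)^N$.

We will mostly verify this through the Morrey condition

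$$\int_{\Omega\cap B_r(x)}w^2\le c\,r^{N-2\kappa}\qquad\forall x\in\mathbb R^N,\ r>0,\tag{3}$$

with $0<\kappa<1$. For $w\in L^2(\Omega)$ it suffices to check (3) for $x\in\Omega$ and small $r$.

**Proposition 2.2.** *A parameter $\bar a\in A_{ad}$ is regular in each of the following cases:*

(a) *$\bar y,\bar p\in C^{0,\gamma}(\overline\Omega)$ for some $\gamma\in(0,1)$ with $\gamma>1-s$. This is always true if $s>1-\gamma_0$.*

(b) *$\Gamma$ is of class $C^1$ and $\bar a\in C(\overline\Omega)$.*

(c) *$s\ge N/\bar q$.*

*In cases* (a) *and* (b)*, $|\nabla\bar y|$ and $|\nabla\bar p|$ satisfy* (3) *for some $\kappa<\min\{s,1\}$.*

The proof needs two lemmas. The first is an elementary version of the trace inequality of Adams [1].

**Lemma 2.3.** *If $w$ satisfies* (3) *with $\kappa<\min\{s,1\}$, then $h\mapsto wh$ is compact from $H^s(\Omega)$ to $L^2(\Omega)$.*

*Proof.* Fix $\tau$ with $\kappa<\tau<\min\{s,1\}$ and extend $h$ to $H^\tau(\mathbb R^N)$ by a bounded linear operator. Let $\Pi_j$, $j\ge0$, be the averaging operator on dyadic cubes of side $2^{-j}$. Then $\|h-\Pi_jh\|_{L^2(\mathbb R^N)}\le c2^{-j\tau}\|h\|_s$. The function $(\Pi_{j+1}-\Pi_j)h$ is constant on dyadic cubes of side $2^{-j-1}$, so (3) gives

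$$\|w(\Pi_{j+1}-\Pi_j)h\|\le c2^{j\kappa}\|(\Pi_{j+1}-\Pi_j)h\|_{L^2(\mathbb R^N)}\le c2^{-j(\tau-\kappa)}\|h\|_s .$$

Hence the finite rank operators $h\mapsto w\Pi_jh$ converge in norm. Their limit is $h\mapsto wh$, because $\Pi_jh\to h$ a.e. □

The second lemma is formulated in local coordinates. We write $x=(x',x_N)$ and call a vector $\xi$ *horizontal* if $\xi_N=0$. Let $Q_r(x)$ be the open cube with centre $x$ and side $2r$, and let $Q_r=Q_r(0)$.

For $x_0\in\overline\Omega$ we choose a chart $\Psi$ on a cube $Q=Q_R$ with $\Psi(0)=x_0$. If $x_0\in\Omega$, it is a rigid motion into $\Omega$. If $x_0\in\Gamma$ and $\Gamma$ is of class $C^k$, $k\ge1$, it is a $C^k$-diffeomorphism, defined near $\overline Q$, with $Q\cap\Psi^{-1}(\Omega)=Q\cap\{x_N>0\}$. Both $u=\bar y\circ\Psi$ and $u=\bar p\circ\Psi$ solve an equation

$$-\nabla\cdot(A\nabla u)=G\in L^\infty,\qquad A=(\bar a\circ\Psi)\,|\det D\Psi|\,(D\Psi)^{-1}(D\Psi)^{-T}.\tag{4}$$

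At a boundary point we extend $u$ and $G$ as odd functions of $x_N$. We extend $A$ by $A(x)=\mathsf RA(\mathsf Rx)\mathsf R$, where $\mathsf R$ is the reflection in $\{x_N=0\}$. In both cases, $u\in H^1(Q)$ then solves $-\nabla\cdot(A\nabla u)=G$ in all of $Q$.

A symmetric matrix function is called *layered* if it depends only on $x_N$ and has the same ellipticity bounds as $A$. If $B$ is layered and $\nabla\cdot(B\nabla v)=0$ in $Q_r(x)$, then

$$\|\nabla v\|^2_{L^\infty(Q_{r/2}(x))}\le c\,r^{-N}\int_{Q_r(x)}|\nabla v|^2,\tag{5}$$

where $c$ depends only on $N$ and these bounds; see [8, 9].

**Lemma 2.4.** *Suppose that, for some $\rho\in(0,R)$,*

$$\omega(r):=\sup_{x\in Q_\rho}\ \inf_{B\text{ layered}}\ r^{-N}\int_{Q_r(x)}|A-B|\ \to0\qquad\text{as }r\to0.\tag{6}$$

*Then for every $\kappa\in(0,1)$ we have $\int_{Q_r(x)}|\nabla u|^2\le c\,r^{N-2\kappa}$ for all $x\in Q_\rho$ and all small $r$.*

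*Proof.* Put $\phi(r)=\int_{Q_r(x)}|\nabla u|^2$. Choose $B$ so that the normalized integral in (6) is at most $\omega(r)+r$. Let $v\in u+H_0^1(Q_r(x))$ solve $\nabla\cdot(B\nabla v)=0$. Meyers' inequality [10, Chapter V] provides $\nu>2$ with

$$\Big(r^{-N}\int_{Q_r(x)}|\nabla u|^\nu\Big)^{2/\nu}\le c\,r^{-N}\phi(2r)+cr^2 .$$

We test with $u-v$ and use Hölder's inequality and the boundedness of $A-B$. This yields

$$\int_{Q_r(x)}|\nabla(u-v)|^2\le c\int_{Q_r(x)}|A-B|^2|\nabla u|^2+cr^{N+2}\le c(\omega(r)+r)^{1-2/\nu}\phi(2r)+cr^{N+2}.$$

Together with (5) we obtain, for $0<\vartheta\le\frac14$,

$$\phi(\vartheta r)\le c_0\big(\vartheta^N+\varepsilon(r)\big)\phi(r)+cr^{N+2},$$

where $\varepsilon(r)\to0$ uniformly in $x$. Fix $\vartheta$ with $4c_0\vartheta^{2\kappa}\le1$. For small $r$, the function $\psi(r)=r^{2\kappa-N}\phi(r)$ then satisfies $\psi(\vartheta r)\le\frac12\psi(r)+c$. By iteration it is bounded, uniformly in $x$. □

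*Proof of Proposition 2.2.* (a) Let $u\in\{\bar y,\bar p\}$ and $x\in\Omega$. Put $k=u(x)$ if $B_{2r}(x)\subset\Omega$, and $k=0$ otherwise. Then $|u-k|\le cr^\gamma$ on $\Omega\cap B_{2r}(x)$. Test the equation for $u$ with $\chi^2(u-k)$, where $\chi$ is a cut-off function between $B_r(x)$ and $B_{2r}(x)$. This gives

$$\int_{\Omega\cap B_r(x)}|\nabla u|^2\le c\,(r^{N-2+2\gamma}+r^{N+\gamma}).$$

So (3) holds with $\kappa=1-\gamma$, and Lemma 2.3 applies.

(b) In every chart, $A$ is uniformly continuous on each side of $\{x_N=0\}$. Therefore (6) holds with $B(\eta)=A(x',\eta_N)$. Lemma 2.4 and a finite covering of $\overline\Omega$ give (3) for every $\kappa\in(0,1)$.

(c) By (a) we may assume $s<1$. The gradients belong to $L^{N/s}(\Omega)$, and $H^s(\Omega)\hookrightarrow L^{2N/(N-2s)}(\Omega)$. The two operators are thus norm limits of multiplications by bounded functions, and these are compact. □

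## 3. Optimality conditions

We begin with an exact expansion of the objective and a consequence of stationarity. Sufficient and necessary conditions of second order follow.

### 3.1. First-order necessary optimality condition

For $h\in H^s(\Omega)\cap L^\infty(\Omega)$ let $y_h'\in H_0^1(\Omega)$ solve $-\nabla\cdot(\bar a\nabla y_h')=\nabla\cdot(h\nabla\bar y)$. The derivatives of $f$, computed in [3, Section 3], are

$$
\begin{aligned}
f'(\bar a)h&=\alpha(\bar a,h)_s-(h\nabla\bar y,\nabla\bar p),\\
f''(\bar a)h^2&=\|y_h'\|^2-2(h\nabla\bar p,\nabla y_h')+\alpha\|h\|_s^2 .
\end{aligned}
$$

If $\bar a$ is regular, these formulas define continuous forms on all of $H^s(\Omega)$. We call $\bar a$ *stationary* if

$$f'(\bar a)(a-\bar a)\ge0\qquad\forall a\in A_{ad}.\tag{7}$$

By convexity of $A_{ad}$, a local minimizer with respect to any of the norms used here is stationary; cf. [3, Lemma 3.2].

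**Lemma 3.1.** *Let $\bar a\in A_{ad}$, $a=\bar a+h\in A_{ad}$ and $z=S(a)-\bar y$. Then $-\nabla\cdot(a\nabla z)=\nabla\cdot(h\nabla\bar y)$ and*

$$f(a)-f(\bar a)=f'(\bar a)h+\tfrac12\|z\|^2-(h\nabla\bar p,\nabla z)+\tfrac\alpha2\|h\|_s^2 .\tag{8}$$

*Now let $\bar a$ be regular and $a_k=\bar a+t_kv_k\in A_{ad}$ with $t_k>0$. If $a_k\to\bar a$ in $L^1(\Omega)$ and $v_k\rightharpoonup v$ in $H^s(\Omega)$, then*

$$\frac{f(a_k)-f(\bar a)}{t_k^2}=\frac{f'(\bar a)v_k}{t_k}+\frac12f''(\bar a)v^2+\frac\alpha2\big(\|v_k\|_s^2-\|v\|_s^2\big)+o(1).\tag{9}$$

*Proof.* The equation for $z$ is the difference of the two state equations. It gives

$$(\bar y-y_d,z)=(\bar a\nabla\bar p,\nabla z)=-(h\nabla\bar y,\nabla\bar p)-(h\nabla\bar p,\nabla z).$$

Expanding the two squares in $J$ now yields (8). Next, $z_k=(S(a_k)-\bar y)/t_k$ satisfies

$$-\nabla\cdot\big(a_k\nabla(z_k-y_v')\big)=\nabla\cdot\big((v_k-v)\nabla\bar y+(a_k-\bar a)\nabla y_v'\big).$$

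The vector field on the right tends to zero in $L^2$, by regularity and dominated convergence. Hence $z_k\to y_v'$ in $H_0^1(\Omega)$. Since also $v_k\nabla\bar p\to v\nabla\bar p$ in $L^2$, (9) follows from (8). □

Condition (7) is a double obstacle problem for $\bar a$, and it has a smoothing effect.

**Proposition 3.2.** *Let $0<s<1$ and let $\bar a$ be stationary. If $|\nabla\bar y|$ and $|\nabla\bar p|$ satisfy* (3) *with $\kappa<s$, then $\bar a\in C(\overline\Omega)$.*

*Proof.* (i) *An inequality of Lewy–Stampacchia type* (cf. [18]). Put $W=\bar a+\alpha^{-1}|\nabla\bar y||\nabla\bar p|$. By (7), $\mathcal E(\bar a,h)\ge-\int_\Omega W|h|$ whenever $\bar a+h\in A_{ad}$.

Let $0\le\phi\in H^s(\Omega)\cap L^\infty(\Omega)$, $t>0$ and $w=(\bar a+t\phi-a_{\max})^+$. Then $h=t\phi-w$ is feasible and $0\le h\le t\phi$. From $\mathcal E(\bar a+t\phi,w)\ge\mathcal E(w,w)$ we get $\mathcal E(\bar a,w)\ge-\frac{t^2}4\mathcal E(\phi,\phi)$. Therefore

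$$t\,\mathcal E(\bar a,\phi)=\mathcal E(\bar a,h)+\mathcal E(\bar a,w)\ge-t\int_\Omega W\phi-\frac{t^2}4\mathcal E(\phi,\phi).$$

We divide by $t$, let $t\to0$, and argue in the same way at the lower bound. The result is

$$|\mathcal E(\bar a,\phi)|\le\int_\Omega W\phi .\tag{10}$$

(ii) *Uniform approximation.* Let $P_t$ be the semigroup on $L^2(\Omega)$ associated with the form $\mathcal E$ on $H^s(\Omega)$. The set $\overline\Omega$ is an $N$-set. By Chen and Kumagai [7, Theorems 1.1 and 4.14], $P_t$ thus has a symmetric kernel $\pi_t\in C(\overline\Omega\times\overline\Omega)$ with

$$0\le\pi_t(x,\eta)\le c\min\{t^{-N/(2s)},\ t|x-\eta|^{-N-2s}\},\qquad 0<t\le1 .$$

We have $\int_{\Omega\cap B_r(x)}W\le cr^{N-2\kappa}$. Summation over dyadic annuli, starting at radius $t^{1/(2s)}$, gives $\|P_tW\|_{L^\infty}\le ct^{-\kappa/s}$. For $0\le\psi\in L^\infty(\Omega)$ we apply (10) to $\phi=P_t\psi$ and find

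$$|(\bar a-P_\varepsilon\bar a,\psi)|=\Big|\int_0^\varepsilon\mathcal E(\bar a,P_t\psi)\,dt\Big|\le\int_0^\varepsilon\!\int_\Omega\psi\,P_tW\,dx\,dt\le c\,\varepsilon^{1-\kappa/s}\|\psi\|_{L^1}.$$

So $\bar a$ is the $L^\infty$-limit of the continuous functions $P_\varepsilon\bar a$. □

### 3.2. Second-order sufficient optimality condition

Let $\mathcal R=\{t(a-\bar a):t\ge0,\ a\in A_{ad}\}$, and let $\mathcal T$ be the closure of this convex cone in $H^s(\Omega)$. If $f'(\bar a)$ is continuous on $H^s(\Omega)$, the *critical cone* is

$$\mathcal C=\{h\in\mathcal T: f'(\bar a)h=0\}.$$

Our second-order condition reads

$$f''(\bar a)h^2>0\qquad\forall h\in\mathcal C\setminus\{0\}.\tag{11}$$

**Theorem 3.3.** *Let $s>0$, and let $\bar a\in A_{ad}$ be regular and stationary. If* (11) *holds, there are $\varepsilon,\sigma>0$ such that* (2) *holds for all $a\in A_{ad}$ with $\|a-\bar a\|_{L^1(\Omega)}\le\varepsilon$. The same is true for any equivalent Hilbert norm on $H^s(\Omega)$ in* (1).

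*Proof.* Otherwise there are $a_k\in A_{ad}$ with $a_k\to\bar a$ in $L^1(\Omega)$ and

$$f(a_k)<f(\bar a)+t_k^2/k,\qquad t_k=\|a_k-\bar a\|_s>0 .$$

Along a subsequence, $v_k=(a_k-\bar a)/t_k$ converges weakly to some $v\in\mathcal T$ with $\|v\|_s\le1$. By (9),

$$\frac{f'(\bar a)v_k}{t_k}+\frac12f''(\bar a)v^2+\frac\alpha2\big(1-\|v\|_s^2\big)\le o(1).\tag{12}$$

The first term is nonnegative by (7). Hence $v\ne0$ and $f''(\bar a)v^2\le0$.

Since $v_k\to v\neq0$ and $t_kv_k\to0$ in $L^1(\Omega)$, we have $t_k\to0$. Now (12) gives $0\le f'(\bar a)v_k\le ct_k$, so $f'(\bar a)v=0$. Thus $v\in\mathcal C\setminus\{0\}$, contrary to (11). Neither this argument nor Lemma 3.1 depends on the choice of the Hilbert norm. □

Proposition 2.2 gives the following consequence.

**Corollary 3.4.** *A stationary parameter satisfying* (11) *has quadratic growth in an $L^1$-neighbourhood if $s\ge N/\bar q$ or $s>1-\gamma_0$. If $\Gamma$ is of class $C^1$ and $\bar a\in C(\overline\Omega)$, this holds for every $s>0$.*

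The hypothesis of [3, Theorem 3.4] is $f''(\bar a)h^2\ge\delta\|h\|_s^2$ on $\mathcal R$, with $\delta>0$. At a regular parameter it extends to $\mathcal T$ and implies (11). Corollary 3.4 therefore contains [3, Corollary 3.11].

The next example uses an equivalent norm. It shows that regularity cannot be omitted from Theorem 3.3, and that the threshold $1-s$ in Proposition 2.2(a) cannot in general be lowered.

**Example 3.5.** Let $\frac12<\gamma<1$ and $0<s<1-\gamma$. In polar coordinates, let $\Omega=\{0<r<1,\ 0<\varphi<\pi/\gamma\}$. Take $\bar a\equiv a_{\min}=1$ and

$$\bar y=\chi(r)\,r^\gamma\sin\gamma\varphi,\qquad g=-\Delta\bar y,\qquad y_d=\bar y+g,$$

where $\chi$ is smooth, equals $1$ near $0$ and vanishes near $1$. The data are bounded, $\bar p=-\bar y\in C^{0,\gamma}(\overline\Omega)$, and $|\nabla\bar y|^2\in L^2(\Omega)$.

Choose $K>0$ so that $w=(K-|\nabla\bar y|^2)/\alpha$ has $M=\int_\Omega w>0$. In (1) we use the equivalent norm

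$$\|h\|_*^2=\|h-\mu(h)\|_s^2+M\mu(h)^2,\qquad\mu(h)=(w,h)/M .$$

Then $(1,h)_*=(w,h)$, so $f'(\bar a)h=K\int_\Omega h$. Hence $\bar a$ is stationary and $\mathcal C=\{0\}$, and (11) holds trivially.

Let $0\le\phi\in C_c^\infty(\Omega)$, $\phi\not\equiv0$, and $h=\varepsilon\phi(\cdot/\rho)$ with small $\varepsilon,\rho>0$. In (8) we have $-(h\nabla\bar p,\nabla z)=-(a\nabla z,\nabla z)\le-\|\nabla z\|^2$. Moreover, $\|z\|\le\|\nabla z\|$, because $\Omega$ lies in the unit disc.

Test the equation for $z$ with $\bar y\,\psi(\cdot/\rho)$, where $\psi\in C_c^\infty(\Omega)$ equals $1$ on $\operatorname{supp}\phi$. By scaling, $\|\nabla z\|\ge c_1\varepsilon\rho^\gamma$ with $c_1>0$. Thus

$$f(\bar a+h)-f(\bar a)\le c\varepsilon\rho^2+c\varepsilon^2\rho^{2-2s}-\tfrac12c_1^2\varepsilon^2\rho^{2\gamma}.$$

For $\varepsilon=\rho^{2s}$ and small $\rho$ this is negative. So $\bar a$ is not a local minimizer, not even with respect to $L^\infty(\Omega)\cap H^s(\Omega)$.

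### 3.3. Second-order necessary optimality conditions

We return to the standard norm and state the main result.

**Theorem 3.6.** *Let $\Gamma$ be of class $C^3$ and $\frac N2-1<s<1$. That is, either $N=2$ and $0<s<1$, or $N=3$ and $\frac12<s<1$. For $\bar a\in A_{ad}$ the following are equivalent:*

(a) *$\bar a$ is stationary, belongs to $C(\overline\Omega)$ and satisfies* (11).

(b) *There are $\varepsilon,\sigma>0$ such that* (2) *holds for all $a\in A_{ad}$ with $\|a-\bar a\|_{L^1(\Omega)}\le\varepsilon$.*

(c) *There are $\varepsilon,\sigma>0$ such that* (2) *holds for all $a\in A_{ad}$ with $\|a-\bar a\|_s\le\varepsilon$.*

Lemma 3.7 derives (11) once $\bar a$ is known to be regular. To obtain regularity, we insert local translates of $\bar a$ into (2). Lemma 3.8 bounds their cost by second differences of the states, and Lemma 3.9 bounds these by first differences of the coefficient. The two estimates are iterated in Lemma 3.10.

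**Lemma 3.7.** *Let $0<s\le1$ and let $\bar a$ be regular. Suppose that* (2) *holds with some $\sigma\ge0$ for all $a\in A_{ad}$ close to $\bar a$ in $L^\infty(\Omega)\cap H^s(\Omega)$. Then $f''(\bar a)h^2\ge2\sigma\|h\|_s^2$ for all $h\in\mathcal C$.*

*Proof.* The parameter is stationary, so $f'(\bar a)\ge0$ on $\mathcal T$. For $h\in\mathcal R\cap\mathcal C$ the claim follows from (9) with $v_k=h$ and $t_k\to0$. It remains to show that $\mathcal R\cap\mathcal C$ is dense in $\mathcal C$.

We use two facts. The maps $h\mapsto h^\pm$ are continuous in $H^s(\Omega)$ for $s\le1$. An $H^s$-function lying pointwise between $0$ and an element of $\mathcal R$ belongs to $\mathcal R$.

Let $h\in\mathcal C$ and $\mathcal R\ni h_k\to h$. Then $h^+,-h^-\in\mathcal T$, and hence $f'(\bar a)h^\pm=0$. The function $w_k=\min\{h_k^+,h^+\}$ lies in $\mathcal R$, and

$$h^+-w_k=\lim_{j\to\infty}(h_j^+-h_k^+)^+\in\mathcal T .$$

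So $f'(\bar a)$ is nonnegative on $w_k$ and on $h^+-w_k$, and it vanishes on their sum. Therefore $w_k\in\mathcal R\cap\mathcal C$. In the same way, $-\min\{h_k^-,h^-\}\in\mathcal R\cap\mathcal C$. The sum of these two functions converges to $h$. □

**Lemma 3.8.** *Let $0<s<1$ and $\bar a\in A_{ad}$. Let $X\in C_c^2(\mathbb R^N;\mathbb R^N)$ have a flow $\Phi_t$ that maps $\Omega$ onto itself, and write $v_t=v\circ\Phi_t$. Then $\bar a_t\in A_{ad}$, and $\bar a_t\to\bar a$ in $H^s(\Omega)$ as $t\to0$. For $|t|\le1$,*

$$f(\bar a_t)+f(\bar a_{-t})-2f(\bar a)\le c\Big(t^2+\|\bar y_t+\bar y_{-t}-2\bar y\|_{L^1}+\|\bar p_t+\bar p_{-t}-2\bar p\|_{L^1}\Big).$$

*Proof.* (i) *The regularization term.* Put $j_t=\det D\Phi_{-t}$. A change of variables gives $\|\bar a_t\|^2=\int_\Omega j_t\bar a^2$. It also shows that $\mathcal E(\bar a_t,\bar a_t)$ is the integral defining $\mathcal E(\bar a,\bar a)$ with the additional weight

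$$j_t(x)\,j_t(\eta)\left(\frac{|x-\eta|}{|\Phi_{-t}(x)-\Phi_{-t}(\eta)|}\right)^{N+2s}.$$

The maps $\Phi_t$ are uniformly bi-Lipschitz. The derivatives $\partial_t\Phi_t=X\circ\Phi_t$ and $\partial_t^2\Phi_t=(DX\,X)\circ\Phi_t$ are uniformly Lipschitz. Hence $j_t$ and the weight, together with their first two $t$-derivatives, are uniformly bounded. So $t\mapsto\|\bar a_t\|_s^2$ has a bounded second derivative.

The operators $v\mapsto v_t$ are uniformly bounded on $H^s(\Omega)$. Density of $C^\infty(\overline\Omega)$ then gives $\bar a_t\to\bar a$.

(ii) *Residuals.* For $u,v\in H_0^1(\Omega)$ we have

$$(\bar a_t\nabla u_t,\nabla v_t)=(\bar aM_t\nabla u,\nabla v),\qquad M_t=j_t(D\Phi_{-t})^{-1}(D\Phi_{-t})^{-T}.$$

Here $M_0=I$, and $M_t$ has two bounded $t$-derivatives. Also $\|v_t-v\|\le c|t|\,\|\nabla v\|$. Consequently,

$$
\begin{aligned}
(\bar a_t\nabla\bar y_t,\nabla v_t)-(g,v_t)&=(\bar a(M_t-I)\nabla\bar y,\nabla v)+(g,v-v_t),\\
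(\bar a_t\nabla\bar p_t,\nabla v_t)-(\bar y_t-y_d,v_t)&=(\bar a(M_t-I)\nabla\bar p,\nabla v)+(\bar y-y_d,v-v_t)+(\bar y-\bar y_t,v_t)
\end{aligned}
$$

are both bounded in modulus by $c|t|\,\|\nabla v_t\|$. Note that $v_t$ runs through all of $H_0^1(\Omega)$.

(iii) *The tracking term.* The first residual bound shows that $e=S(\bar a_t)-\bar y_t$ satisfies $\|\nabla e\|\le c|t|$. The second one gives

$$(\bar y_t-y_d,e)=(\bar a_t\nabla\bar p_t,\nabla e)+O(t^2)=(g,\bar p_t)-(\bar a_t\nabla\bar y_t,\nabla\bar p_t)+O(t^2).$$

Therefore

$$\tfrac12\|S(\bar a_t)-y_d\|^2=\tfrac12\|y_d\|^2+\tfrac12\int_\Omega j_t\bar y^2-(\bar aM_t\nabla\bar y,\nabla\bar p)+(g,\bar p_t)-(y_d,\bar y_t)+O(t^2).$$

The first three terms on the right have bounded second derivatives in $t$. We take the second difference at $t=0$ and use $g,y_d\in L^\infty(\Omega)$. □

**Lemma 3.9.** *Let $u$ solve* (4) *in $Q=Q_R$, and let $0<\rho<R$ and $0\le\beta<1$. Suppose that*

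$$\|A(\cdot+\xi)-A\|_{L^2(Q_\rho)}\le c|\xi|^\beta\tag{13}$$

*for all small horizontal $\xi$. Then, for all small horizontal $\xi$,*

$$\|u(\cdot+\xi)+u(\cdot-\xi)-2u\|_{L^1(Q_{\rho/8})}\le c|\xi|^{1+\beta}.$$

*Proof.* (i) *Reductions.* We may assume $N\ge3$. If $N=2$, we add a horizontal variable on which nothing depends and replace $A$ by $\operatorname{diag}(1,A)$.

Extend $A$ by the identity and $G$ by zero, mollify both, and solve the resulting equation in $Q$ with the boundary values of $u$. The solutions converge to $u$ in $H^1(Q)$, and (13) persists uniformly on $Q_{\rho/2}$. Since $A$ is bounded, it extends to all horizontal $\xi$ with a larger constant.

We may thus assume that $A$, $G$ and $u$ are smooth. The constants below depend only on $N$, $\rho$, $\beta$, the ellipticity bounds, $\|G\|_{L^\infty}$, $\|u\|_{H^1(Q)}$ and the constant in (13).

(ii) *The frozen Green's function.* Fix $x\in Q_{\rho/8}$ and put $B(\eta)=A(x',\eta_N)$. The Green's function $\mathcal G$ of $-\nabla\cdot(B\nabla\,\cdot)$ on $\mathbb R^N$ satisfies $0\le\mathcal G(x,\eta)\le c|x-\eta|^{2-N}$ by [14]. Since $B$ is layered, $\mathcal G(x+\xi,\eta)=\mathcal G(x,\eta-\xi)$ for horizontal $\xi$.

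Horizontal derivatives of solutions are again solutions. Caccioppoli's inequality and (5) therefore give

$$|\nabla_\eta^i\nabla_{\eta'}^{\,j}\mathcal G(x,\eta)|\le c|x-\eta|^{2-N-i-j},\qquad i\le1,\ j\le2 .$$

Let $t=|\xi|$ and $K(\eta)=\mathcal G(x+\xi,\eta)+\mathcal G(x-\xi,\eta)-2\mathcal G(x,\eta)$. For $i=0,1$ we obtain $|\nabla^iK(\eta)|\le k_i(\eta-x)$, where

$$k_i(\zeta)=\begin{cases}c\sum_{l=-1}^1|\zeta-l\xi|^{2-N-i},&|\zeta|<2t,\\[2pt] c\,t^2|\zeta|^{-N-i},&|\zeta|\ge2t.\end{cases}$$

These majorants do not depend on $x$.

(iii) *Representation of the second difference.* Let $\chi\in C_c^\infty(Q_{\rho/2})$ equal $1$ on $Q_{\rho/4}$, and put $w=\chi u$. For small $t$,

$$u(x+\xi)+u(x-\xi)-2u(x)=\int A\nabla w\cdot\nabla K+\int(B-A)\nabla w\cdot\nabla K=:T_1(x)+T_2(x).$$

By (4),

$$T_1(x)=\int\chi GK-\int K\,A\nabla u\cdot\nabla\chi+\int u\,A\nabla\chi\cdot\nabla K .$$

The first integral is $O(t^2|\log t|)$ by the bound $k_0$. The other two are $O(t^2)$, because $\nabla\chi$ vanishes within distance $\rho/8$ of $x$. Hence $|T_1(x)|\le ct^{1+\beta}$.

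In $T_2$ we have $B(\eta)=A(\eta-(\zeta',0))$ with $\zeta=\eta-x$. Integration over $x$, Fubini's theorem and (13) give

$$
\begin{aligned}
\int_{Q_{\rho/8}}|T_2|\,dx&\le\int_{\mathbb R^N}k_1(\zeta)\,\|A(\cdot-(\zeta',0))-A\|_{L^2(Q_{\rho/2})}\,\|\nabla w\|_{L^2(Q)}\,d\zeta\\
&\le c\int_{\mathbb R^N}k_1(\zeta)|\zeta|^\beta\,d\zeta\le ct^{1+\beta}.
\end{aligned}
$$

The last integral converges at infinity because $\beta<1$. □

**Lemma 3.10.** *Let $0<s<1$, $N\ge2$ and $m=2N/(N-2s)$. Assume that* (2) *holds with $\sigma>0$ in an $H^s$-neighbourhood of $\bar a$. Let $x_0\in\Omega$, or let $x_0\in\Gamma$ and $\Gamma$ be of class $C^3$. Then for every $\theta\in(0,1)$ there is $\rho>0$ such that the matrix $A$ in* (4) *satisfies*

$$\|A(\cdot+\xi)-A\|_{L^m(Q_\rho)}\le c|\xi|^\theta\qquad\text{for all small horizontal }\xi.\tag{14}$$

*Proof.* Estimate (13) is trivial for $\beta=0$. We show that (13) implies (14) with $\theta=(1+\beta)/2$ on a smaller cube. Since $m\ge2$, this step can be repeated. It produces the exponents $1-2^{-n}$, which proves the lemma.

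(i) *Choice of the flow.* Assume (13) and put $r=\rho/8$. Fix $k<N$ and $\chi\in C_c^\infty(Q_r)$ with $\chi=1$ on $Q_{r/2}$. Let $\phi_t$ be the flow of $\chi e_k$. The push-forward $X$ of this field under $\Psi$, extended by zero, is of class $C_c^2$. Its flow $\Phi_t$ equals $\Psi\circ\phi_t\circ\Psi^{-1}$ on $\Psi(Q)$ and the identity elsewhere. It maps $\Omega$ onto itself, because $\phi_t$ preserves $x_N$.

(ii) *Second differences along the flow.* Let $u$ be either of the two solutions in (4), and let $t>0$ be small. With an even standard mollifier $\varrho_t$ supported in $[-t,t]$, put

$$\tilde u=\int\varrho_t(\tau)\,u(\cdot+\tau e_k)\,d\tau,\qquad D_\tau u=u(\cdot+\tau e_k)+u(\cdot-\tau e_k)-2u .$$

Then $\tilde u-u=\frac12\int\varrho_t(\tau)D_\tau u\,d\tau$ and $\partial_k^2\tilde u=\frac12\int\varrho_t''(\tau)D_\tau u\,d\tau$. Lemma 3.9 and $u\in H^1(Q)$ give

$$\|\tilde u-u\|_{L^1(Q_r)}+t^2\|\partial_k^2\tilde u\|_{L^1(Q_r)}\le ct^{1+\beta},\qquad\|\partial_k\tilde u\|_{L^1(Q_r)}\le c .$$

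The maps $\phi_\tau$ preserve $Q_r$, and their Jacobians are bounded above and below. Moreover,

$$\partial_\tau^2(\tilde u\circ\phi_\tau)=\big(\chi\,\partial_k(\chi\,\partial_k\tilde u)\big)\circ\phi_\tau .$$

We apply Taylor's formula to $\tilde u\circ\phi_\tau$ and the triangle inequality to $u-\tilde u$. This yields

$$\|u\circ\phi_t+u\circ\phi_{-t}-2u\|_{L^1(Q_r)}\le ct^{1+\beta}.$$

(iii) *Use of the growth condition.* For small $t$, both $\bar a_t$ and $\bar a_{-t}$ lie in the neighbourhood where (2) holds. Lemma 3.8 and step (ii) give

$$\sigma\big(\|\bar a_t-\bar a\|_s^2+\|\bar a_{-t}-\bar a\|_s^2\big)\le ct^{1+\beta}.$$

By the embedding $H^s(\Omega)\hookrightarrow L^m(\Omega)$, we get $\|\bar a_{\pm t}-\bar a\|_{L^m(\Omega)}\le ct^{(1+\beta)/2}$.

On $Q_{r/4}$ the map $\phi_{\pm t}$ is the translation by $\pm te_k$. The matrix factor in (4) is Lipschitz, and the reflection commutes with horizontal translations. Hence

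$$\|A(\cdot\pm te_k)-A\|_{L^m(Q_{r/4})}\le ct^{(1+\beta)/2}.$$

Every horizontal translation is composed of $N-1$ such translations. This gives (14) on $Q_{r/8}$ with $\theta=(1+\beta)/2$. □

*Proof of Theorem 3.6.* Corollary 3.4 shows that (a) implies (b). Clearly (b) implies (c).

Assume (c). Then $\bar a$ is stationary. Since $N/m=\frac N2-s<1$, we can choose $\theta\in(N/m,1)$. Fix $x_0\in\overline\Omega$ and take $\rho$ from Lemma 3.10.

For $x\in Q_{\rho/2}$ and small $r$, let $B(\eta_N)$ be the mean of $A(\cdot,\eta_N)$ over the horizontal cross-section of $Q_r(x)$. This matrix is layered. Hölder's inequality and (14) give

$$r^{-N}\int_{Q_r(x)}|A-B|\le c\sup_{\xi_N=0,\ |\xi|\le2\sqrt N r}\ r^{-N}\int_{Q_r(x)}|A(\cdot+\xi)-A|\le c\,r^{\theta-N/m}.$$

Thus (6) holds near every point of $\overline\Omega$. By Lemma 2.4 and a finite covering, $|\nabla\bar y|$ and $|\nabla\bar p|$ satisfy (3) for every $\kappa\in(0,1)$.

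Proposition 3.2 now gives $\bar a\in C(\overline\Omega)$. Lemma 2.3 shows that $\bar a$ is regular, and Lemma 3.7 yields (11). □

When regularity is automatic, neither a smooth boundary nor a restriction on $N$ is needed. Proposition 2.2, Theorem 3.3 and Lemma 3.7 give the following statement.

**Corollary 3.11.** *Let $\Omega$ be a bounded Lipschitz domain and $0<s\le1$. Assume $s>1-\gamma_0$ or $s\ge N/\bar q$. Then quadratic growth in an $L^1$-, $H^s$- or $L^\infty$-neighbourhood of $\bar a$ is, in each case, equivalent to* (7) *together with* (11).

**Remark 3.12.** Orders $s<\frac12$ were proposed in [3] because $H^s(\Omega)$ then contains functions with jumps. Our results limit what can be expected from this choice. Let $0<s<1$. If $s>1-\gamma_0$ or $s>N/\bar q$, then Proposition 2.2(a) applies, and every stationary parameter is continuous by Proposition 3.2.

For arbitrary $s\in(0,1)$ and $N\ge2$, we can apply Lemma 3.10 with rotated interior charts. Quadratic growth in an $H^s$-neighbourhood then implies $\bar a\in H^\theta_{loc}(\Omega)$ for all $\theta<1$. This excludes jumps across hypersurfaces.

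## 4. Conclusion

Positivity of the second derivative on the critical cone gives quadratic growth in an $L^1$-neighbourhood of every regular stationary parameter. Regularity is automatic for $s\ge N/\bar q$ and for $s>1-\gamma_0$. On $C^1$-domains it follows from continuity of the parameter for every $s>0$. On $C^3$-domains with the Slobodeckij norm, continuity and positivity are also necessary for growth in an $H^s$-neighbourhood, provided that $N=2$ and $0<s<1$, or $N=3$ and $\frac12<s<1$.

Two questions are not settled here. We do not know whether quadratic growth forces continuity when $N\ge3$ and $s\le\min\{\frac N2-1,\,1-\gamma_0\}$. Nor do we decide whether coercivity on all feasible directions gives growth in an $L^\infty$-neighbourhood of a stationary parameter that is not regular.

## References

[1] Adams, D. R., Traces of potentials arising from translation invariant operators. *Ann. Scuola Norm. Sup. Pisa (3)* 25 (1971), 203–217.

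[2] Alalabi, A., Bociu, L. and Manns, P., Optimizing the principal coefficient of elliptic equations using $L^p$-regularity, $p<\infty$. Preprint 2026, arXiv:2606.17788.

[3] Aßmann, U. and Rösch, A., Identification of an unknown parameter function in the main part of an elliptic partial differential equation. *Z. Anal. Anwend.* 32 (2013), 163–178.

[4] Aßmann, U. and Rösch, A., Regularization in Sobolev spaces with fractional order. *Numer. Funct. Anal. Optim.* 36 (2015), 271–286.

[5] Bonnans, J. F. and Shapiro, A., *Perturbation Analysis of Optimization Problems.* New York: Springer 2000.

[6] Casas, E. and Tröltzsch, F., Second order analysis for optimal control problems: improving results expected from abstract theory. *SIAM J. Optim.* 22 (2012), 261–279.

[7] Chen, Z.-Q. and Kumagai, T., Heat kernel estimates for stable-like processes on $d$-sets. *Stochastic Process. Appl.* 108 (2003), 27–62.

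[8] Chipot, M., Kinderlehrer, D. and Vergara-Caffarelli, G., Smoothness of linear laminates. *Arch. Ration. Mech. Anal.* 96 (1986), 81–96.

[9] Dong, H. and Kim, D., Elliptic equations in divergence form with partially BMO coefficients. *Arch. Ration. Mech. Anal.* 196 (2010), 25–70.

[10] Giaquinta, M., *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton: Princeton Univ. Press 1983.

[11] Gilbarg, D. and Trudinger, N. S., *Elliptic Partial Differential Equations of Second Order.* Berlin: Springer 2001.

[12] Gröger, K., A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.* 283 (1989), 679–687.

[13] Lentz, A. and Wachsmuth, D., Spatially sparse optimization problems in fractional order Sobolev spaces. Preprint 2024, arXiv:2402.14417.

[14] Littman, W., Stampacchia, G. and Weinberger, H. F., Regular points for elliptic equations with discontinuous coefficients. *Ann. Scuola Norm. Sup. Pisa (3)* 17 (1963), 43–77.

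[15] Lou, H. and Yong, J., Second-order necessary conditions for optimal control of semilinear elliptic equations with leading term containing controls. Preprint 2017, arXiv:1703.08649.

[16] Mignot, F., Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22 (1976), 130–185.

[17] Savaré, G., Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152 (1998), 176–201.

[18] Servadei, R. and Valdinoci, E., Lewy–Stampacchia type estimates for variational inequalities driven by (non)local operators. *Rev. Mat. Iberoam.* 29 (2013), 1091–1126.

[19] Wachsmuth, D., Control in the coefficients of an elliptic differential operator: topological derivatives and Pontryagin maximum principle. Preprint 2024, arXiv:2405.04204.
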